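\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{D(#1\|#2)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\er}{\mathit{er}}
\newcommand{\erhat}{\widehat{\mathit{er}}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Meta-Learning by Measuring Optimism:\\
A PAC-Bayes Bound with the Optimal Task-Complexity Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner that has seen many tasks should be able to predict its error on the next one. PAC-Bayes bounds for meta-learning, however, contain a task-complexity term that no number of tasks removes. With $m$ samples per task and divergence $K$ between posterior and prior, this term has order $\sqrt{K/m}$ unless the training error is small. We show that, after a leave-one-out correction of the empirical error, it can be reduced to $(K/m)^{3/4}$ for penalized empirical error minimizers and for Gibbs posteriors at any temperature. The bound is two-sided, holds for every bounded loss, and assumes no convexity, stability or noise condition. If the base learner minimizes only to accuracy $c/m$, with $c\ge1$, the term has order $\min\{\sqrt c\,(K/m)^{3/4},(K/m)^{1/2}\}$. We prove that for $\log m\lesssim K\le m$ no bound computed from the observed tasks has a better rate, however many tasks there are.
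\end{abstract}

\section{Introduction}

Learning from a small sample requires prior knowledge, and meta-learning obtains that knowledge from related tasks. In the model of \citet{baxter}, tasks are drawn independently from an unknown environment. In its PAC-Bayes version \citep{pentina}, the meta-learner chooses a prior, and a base learner combines this prior with the sample of each new task. The quantity to be controlled is the resulting error on a new task, called the transfer error.

The main theorem of \citet{amit} bounds the transfer error by the empirical error plus two terms. The environment-complexity term vanishes as the number of tasks $n$ grows. The task-complexity term does not. It charges each task $\sqrt{K/m}$, the most that a posterior at divergence $K$ from its prior could overfit $m$ samples.

Consider, for example, a service that fits a model for each of a very large number of users. The environment is then known well, and nearly all the slack in the guarantee comes from the task-complexity term. Yet the service has many opportunities to see how much its base learner really overfits. The obstacle is that a direct measurement needs $m+1$ samples from a task, $m$ to train and one to test, while only $m$ are observed. Leaving out a sample measures a different learner, and a minimizer of a non-convex objective may change abruptly when a sample is removed. We determine what this obstacle costs.

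Our contributions are as follows.
\textit{(i)} A two-sided bound on the transfer error in which the exponent of $K/m$ in the task-complexity term is $3/4$ instead of $1/2$, for base learners that minimize a penalized empirical error exactly or approximately (Theorem~\ref{thm:main}).
\textit{(ii)} A matching lower bound for approximate minimizers, which applies to any function of the observed data. It also shows that the exponent $1/2$ cannot be improved for unrestricted base learners (Theorem~\ref{thm:lower}).
\textit{(iii)} A finite-sample stability inequality for approximate minimizers under an arbitrary penalty, which is the main tool in the proof (Lemma~\ref{lem:stable}).

\paragraph{Related Work}
The bound of \citet{amit} was refined by \citet{rothfuss}, \citet{rezazadeh} and \citet{zak24}, among others. The fast-rate bounds of \citet{guan} and \citet{zak25} leave, as $n\to\infty$, a term of order $\sqrt{\erhat\cdot K/m}+K/m$, where $\erhat$ is the empirical error. This is again $\sqrt{K/m}$ when $\erhat$ is a constant. Other guarantees use uniform stability \citep{maurer05,farid} or, for the excess risk, a Bernstein condition \citep{riou}. Held-out samples are used by \citet{maurer05} and \citet{ding}. By themselves they certify a learner trained on fewer samples than the observed tasks contain. Here the transfer error is the one in \citet{amit}, with the learner using its whole sample.

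The correction we use is due to \citet{burman}, and \citet{aghbalou} analyze it for uniformly stable algorithms. The closest precursor of our stability argument is \citet{caponnetto}. They show that the set of almost-minimizers over a Donsker class has vanishing $L_2$ diameter. Under entropy and strong approximation assumptions, they deduce that the expected errors of almost-minimizers agree at a rate faster than $m^{-1/2}$. We take the same route from diameter to error, but bound the diameter by a different argument, which allows penalties and needs only a KL divergence. We also use the Poisson functional representation of \citet{li}. \citet{luo} prove limits on evaluating an algorithm that is treated as a black box. In our lower bound the algorithm is fully known.

\section{Preliminaries: PAC-Bayes Learning}

\subsection{Single-task Problem Formulation}

Let $\mathcal Z$ be a sample space, $\Hcal$ a hypothesis space and $\ell:\Hcal\times\mathcal Z\to[0,1]$ a loss. For a distribution $\Dcal$ and a sample $S=(z_1,\dots,z_m)\sim\Dcal^m$, write
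\[
\er(h,\Dcal)=\E_{z\sim\Dcal}\,\ell(h,z),\qquad
\erhat(h,S)=\frac1m\sum_{j=1}^m\ell(h,z_j).
\]
A distribution $Q$ written in place of $h$ stands for the average over $h\sim Q$. The sample with $z_j$ removed is $S_{-j}$. We write $\KL{Q}{P}$ for the KL divergence and $\kl(x\|y)$ for the divergence between Bernoulli distributions. Spaces are standard Borel, and all functions and densities are taken to be jointly measurable.

\subsection{PAC-Bayes Generalization Bound}

We use one known PAC-Bayes theorem, at the level of the environment.

\begin{Theorem}[\citealp{seeger,maurer04}]\label{thm:kl}
Let $X,X_1,\dots,X_n$ be i.i.d., with $n\ge8$. Let $g(f,X)\in[0,1]$, and let $\pi$ be a fixed distribution over $f$. With probability at least $1-\delta$, every distribution $\rho$ satisfies
\[
\kl\Big(\E_{f\sim\rho}\frac1n\sum_{i=1}^n g(f,X_i)\,\Big\|\,\E_{f\sim\rho}\E_X g(f,X)\Big)
\le\frac{\KL{\rho}{\pi}+\log(2\sqrt n/\delta)}{n}.
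\]
\end{Theorem}

\section{PAC-Bayes Meta-Learning}

\subsection{Meta-Learning Problem Formulation}

The tasks $(\Dcal_i,m_i)$, $i=1,\dots,n$, are drawn independently from an environment $\tau$, and the meta-learner observes $S_i\sim\Dcal_i^{m_i}$. The sizes $m_i\ge2$ may differ and may depend on $\Dcal_i$. A base learner maps a sample $S$ and a prior $P$ to a posterior $Q(S,P)\ll P$. The meta-learner starts from a hyper-prior $\Pcal$ and returns a hyper-posterior $\Qcal$, both of which are distributions over priors. The transfer error and the empirical multi-task error are
\[
\er(\Qcal,\tau)=\E_{P\sim\Qcal}\E_{(\Dcal,m)\sim\tau}\E_{S\sim\Dcal^m}\er(Q(S,P),\Dcal),
\qquad
\erhat=\E_{P\sim\Qcal}\frac1n\sum_{i=1}^n\erhat(Q(S_i,P),S_i).
\]
Theorem 2 of \citet{amit} states that, with probability at least $1-\delta$, for all $\Qcal$,
\begin{align}\label{eq:AM}
\er(\Qcal,\tau)\le\erhat
&+\frac1n\sum_{i=1}^n\sqrt{\frac{\KL{\Qcal}{\Pcal}+\E_{P\sim\Qcal}\KL{Q(S_i,P)}{P}+\log\frac{2nm_i}{\delta}}{2(m_i-1)}}\\
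&+\sqrt{\frac{\KL{\Qcal}{\Pcal}+\log\frac{2n}{\delta}}{2(n-1)}}.\nonumber
\end{align}

On a task of size $m$ we also run the base learner on samples of size $m-1$, keeping its tuning parameters at their values for size $m$. We classify base learners by how accurately they optimize.

\begin{Definition}[Tolerance]\label{def:tol}
A base learner has \emph{tolerance} $c\in[0,\infty)$ if, for each $P$ and $m$, there is a penalty $\Psi:\Hcal\to[0,\infty)$ such that the objective
\[
J_T(h)=m\,\erhat(h,T)+\Psi(h)
\]
satisfies one of the following. In both, $T$ ranges over all samples of size $m$ or $m-1$.
\begin{itemize}
\item[(M)] $Q(T,P)$ is concentrated on $\{h:J_T(h)\le\essinf_PJ_T+c\}$.
\item[(G)] For a fixed $\lambda>0$, the density of $Q(T,P)$ with respect to $P$ is proportional to $\exp(-(J_T+e_T)/\lambda)$, where $e_T:\Hcal\to[0,c]$ may depend on $T$ arbitrarily.
\end{itemize}
By convention, every base learner has tolerance $\infty$.
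\end{Definition}

Tolerance $0$ covers empirical risk minimization, and MAP and description-length rules on countable classes, with any tie-breaking. It also covers the Gibbs posterior at every temperature, which is the base learner of \citet{rothfuss} and \citet{riou}. Tolerance $c$ allows an error of $c/m$ in the normalized objective.

The bound uses two statistics of a task, its \emph{optimism} and its \emph{complexity per sample}. With $Q_{-j}=Q(S_{-j},P)$, they are
\begin{align*}
o(S,P)&=\frac1m\sum_{j=1}^m\big[\ell(Q_{-j},z_j)-\erhat(Q_{-j},S)\big],\\
\kappa(S,P)&=\min\Big\{1,\ \frac1m\Big(\KL{Q(S,P)}{P}+\frac1m\sum_{j=1}^m\KL{Q_{-j}}{P}+3\Big)\Big\}.
\end{align*}
The sum $\erhat(Q(S,P),S)+o(S,P)$ is the corrected leave-one-out estimate of \citet{burman}. Let
\[
\hat o=\E_{P\sim\Qcal}\frac1n\sum_{i=1}^n o(S_i,P),\qquad
\hat\kappa=\E_{P\sim\Qcal}\frac1n\sum_{i=1}^n\kappa(S_i,P).
\]

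\subsection{Meta-Learning PAC-Bayes Bound}

The environment-level uncertainty enters through
\[
\xi=\frac{\KL{\Qcal}{\Pcal}+\log(6\sqrt n/\delta)}{n},\qquad
U(x)=\sup\{y\in[0,1]:\kl(x\|y)\le\xi\}.
\]
Recall the standard estimate $U(x)\le x+\min\{\sqrt{\xi/2},\ \sqrt{2x\xi}+2\xi\}$. The proof of the following theorem is in Section~\ref{sec:proof} of the supplementary material.

\begin{Theorem}[Meta-learning bound with measured optimism]\label{thm:main}
Fix a hyper-prior $\Pcal$, a base learner of tolerance $c\in[0,\infty]$, $n\ge8$ and $\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all hyper-posteriors $\Qcal$.
\begin{itemize}
\item[(a)] If $c=0$, then $\hat o\in[0,1]$ and, with $R=8\sqrt{U(\hat o)U(\hat\kappa)}+16\,U(\hat\kappa)$,
\begin{equation}\label{eq:a}
\erhat+\hat o-R-\sqrt{2\xi}\ \le\ \er(\Qcal,\tau)\ \le\ U(\erhat)+U(\hat o)+R.
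\end{equation}
\item[(b)] For every $c$, with $\Gamma_c(x)=\min\{C\sqrt{1+c}\;x^{3/4},\ 7x^{1/2}\}$ and $C=1200$,
\begin{equation}\label{eq:b}
\big|\er(\Qcal,\tau)-\erhat-\hat o\big|\ \le\ \Gamma_c\big(U(\hat\kappa)\big)+3\sqrt{\xi/2}.
\end{equation}
\end{itemize}
\end{Theorem}

For bounded $c$ the theorem reads
\[
\er(\Qcal,\tau)=\erhat+\hat o+O\big(\hat\kappa^{3/4}\big)+O\big(\sqrt\xi\big).
\]
The environment term has the same order as in \eqref{eq:AM}, while the exponent of the task-complexity term rises from $1/2$ to $3/4$. Because the statement is two-sided, the old slack has not merely been moved into $\hat o$. Up to the displayed errors, $\hat o$ is the true generalization gap, which every valid bound must include.

Part (a) also adapts to the size of that gap. Fix $\Qcal$ with $\KL{\Qcal}{\Pcal}<\infty$ and let $n\to\infty$. Denote the limits of $\er(\Qcal,\tau)-\erhat$, $\hat o$ and $\hat\kappa$ by $\bar g$, $\bar o$ and $\bar\kappa$. The upper bound in \eqref{eq:a} then exceeds the transfer error by at most $16\sqrt{\bar o\bar\kappa}+32\bar\kappa$, and the proof shows that
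\begin{equation}\label{eq:osize}
\bar o\le\min\{3\sqrt{\bar\kappa},\ 2\bar g+96\bar\kappa\}.
\end{equation}
So the excess is always $O(\bar\kappa^{3/4})$, and it is $O(\bar\kappa)$ when the true gap is $O(\bar\kappa)$. In comparison with the fast-rate term $\sqrt{\erhat\cdot K/m}+K/m$, the optimism has replaced the empirical error under the square root.

\subsection{Optimality of the Task-Complexity Term}

With enough tasks, a meta-learner could estimate the whole distribution of $S$, and one might expect it to improve on a leave-one-out correction. The next theorem, proved in Section~\ref{sec:lower}, rules this out.

\begin{Theorem}[Lower bound for any number of tasks]\label{thm:lower}
There are universal constants $C_0,c_0>0$ with the following property. Let $c\in[1,\infty]$, $m\ge2$ and $C_0\log m\le K\le m$. There exist a learning problem with finite $\mathcal Z$, a prior $P$, a base learner of tolerance $c$, and two environments $\tau_0,\tau_1$ whose tasks have size $m$, such that
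\begin{itemize}
\item[(i)] $\KL{Q(T,P)}{P}\le K$ for every sample $T$ of size $m$ or $m-1$;
\item[(ii)] the sample $S$ has the same distribution under $\tau_0$ and $\tau_1$;
\item[(iii)] $\er(P,\tau_0)-\er(P,\tau_1)\ge c_0\min\{\sqrt c\,(K/m)^{3/4},\ (K/m)^{1/2}\}$.
\end{itemize}
\end{Theorem}

Here $\er(P,\tau)$ is the transfer error when $\Qcal=\Pcal$ is the point mass at $P$. Suppose a function of $S_1,\dots,S_n$ bounds the transfer error from above with probability $1-\delta$ under $\tau_0$. By (ii), under $\tau_1$ it overshoots by the amount in (iii) with probability $1-\delta$, for every $n$. By (i), $\hat\kappa\le(2K+3)/m$. Hence $\Gamma_c$ is optimal up to a constant factor, jointly in $c\ge1$, $K$ and $m$. Taking $c=\infty$ shows that some restriction on the base learner is necessary for any improvement of the exponent in \eqref{eq:AM}.

\section{Illustration in a Toy Example}

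Let $P$ be uniform on $N$ hypotheses, with $1\le K=\log N\le m$. Each task selects a hypothesis $h^*$ uniformly at random. The loss of $h^*$ is $0$ or $1/2$ with equal probability, and every other hypothesis has loss $1$. Empirical risk minimization returns $h^*$ on every sample. Its transfer error is $1/4$, its optimism is $0$, and its divergence from $P$ is $K$. No other prior has a smaller average divergence.

As $n\to\infty$, both \eqref{eq:AM} and its fast-rate successors exceed $1/4$ by at least a constant multiple of $\sqrt{K/m}$. The upper bound in \eqref{eq:a} tends to at most $1/4+16(2K+3)/m$. It thus certifies the transfer error to accuracy $\varepsilon$ from tasks of size $O(K/\varepsilon)$, where those bounds need order $K/\varepsilon^2$. In a general problem with bounded tolerance and divergences at most $K$, tasks of size $O(K/\varepsilon^{4/3})$ suffice.

\section{Discussion and Future Work}

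Many tasks allow a meta-learner to measure the overfitting of its base learner. For approximate penalized minimizers we have found, up to constants, how accurate this measurement can be. Since the bounds are empirical and uniform in $\Qcal$, they remain valid when used as meta-training objectives.

The results have several limitations. First, the lower bound needs $c\ge1$, so an exponent above $3/4$ remains possible for exact minimizers. Second, the constants are not optimized, and part (b) in particular is a statement about rates. When $K/m$ is not small, earlier bounds can be numerically tighter, and one may take the smaller of two bounds after halving $\delta$. Third, evaluating $\hat o$ and $\hat\kappa$ requires the leave-one-out posteriors. Finally, we do not claim that the factorized Gaussian posteriors trained by gradient descent in \citet{amit} have small tolerance. By Theorem~\ref{thm:lower}, an improvement for such learners would have to use more of their structure than the KL divergence.

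\newpage
\appendix
\section{Supplementary Material}

\subsection{Proof of the Meta-Learning Bound}\label{sec:proof}

The proof has two steps. The first bounds the bias of the corrected empirical error within one task, and contains all the new work. The second passes from the observed tasks to the environment. The lemmas are proved in Section~\ref{sec:lemmas}.

We use the following notation for a sequence of hypotheses $h_1,h_2,\dots$ and a task $(\Dcal,m)$. We identify $h_i$ with its index and put $k_i=1+2\log i$, so that $\sum_ie^{-k_i}\le1$. For an index $i$ and a pair $\pi=(i,i')$, let
\begin{gather*}
w_S(i)=\er(i,\Dcal)-\erhat(i,S),\qquad k(\pi)=\min\{k_i+k_{i'},m\}\in[2,m],\\
\sigma^2(\pi)=\Var_{z\sim\Dcal}\big(\ell(i,z)-\ell(i',z)\big)\le1.
\end{gather*}
A \emph{$c$-minimizer} of a function is a point at which it is within $c$ of its infimum.

\paragraph{First step}
Fix $P$, $\Dcal$ and $m$. In this step $\bar g$, $\bar o$ and $\bar\kappa$ denote the expectations over $S\sim\Dcal^m$ of $\er(Q(S,P),\Dcal)-\erhat(Q(S,P),S)$, $o(S,P)$ and $\kappa(S,P)$. We prove that
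\begin{equation}\label{eq:task}
|\bar g-\bar o|\le\Gamma_c(\bar\kappa),
\qquad\text{and}\qquad
|\bar g-\bar o|\le8\sqrt{\bar o\bar\kappa}+16\bar\kappa\quad\text{if }c=0.
\end{equation}

\emph{Coupling the posteriors.}
Let $\omega=(h_i,t_i)_{i\ge1}$, where the $h_i$ are i.i.d.\ from $P$ and $t_1<t_2<\cdots$ are the points of an independent unit-rate Poisson process. Take $\omega$ independent of all samples. For a sample $T$ let $q_T=dQ(T,P)/dP$ and
\[
I(T)=\argmin_i\ t_i/q_T(h_i).
\]
By Lemma~\ref{lem:poisson}, $h_{I(T)}\sim Q(T,P)$.

Suppose $c<\infty$. In case (M), almost surely $J_T(h_i)\ge\essinf_PJ_T$ for all $i$, so $I(T)$ is a $c$-minimizer of $i\mapsto J_T(h_i)$. In case (G), $I(T)$ minimizes $J_T(h_i)+e_T(h_i)+\lambda\log t_i$. In both cases, for each $T$ and almost every $\omega$, the index $I(T)$ is a $c$-minimizer of
\[
F_T(i)=m\,\erhat(i,T)+\psi_i,
\]
where $\psi_i=\Psi(h_i)$ or $\psi_i=\Psi(h_i)+\lambda\log t_i$, respectively. Given $\omega$, the penalty $\psi$ is finite, bounded below and independent of the sample. Note also that
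\begin{equation}\label{eq:addone}
F_S=F_{S_{-j}}+y_{z_j},\qquad\text{where}\quad y_z(i)=\ell(i,z)-\erhat(i,S_{-j})\in[-1,1].
\end{equation}

\emph{Reduction to a variance.}
Let $j$ be uniform on $\{1,\dots,m\}$ and independent of $(S,\omega)$. Put
\[
I=I(S),\qquad I_-=I(S_{-j}),\qquad\pi_0=(I,I_-),\qquad\Delta=w_S(I)-w_S(I_-).
\]
Then $\E w_S(I)=\bar g$. Since the omitted sample is independent of the others, $\E w_S(I_-)=\bar o$. Hence
\[
|\bar g-\bar o|\le d:=\E|\Delta|.
\]
Lemma~\ref{lem:poisson}, Jensen's inequality and $2+5\log2\le6$ give
\begin{equation}\label{eq:code}
\E k(\pi_0)+\log2\le2m\bar\kappa.
\end{equation}
Let $V=\E\sigma^2(\pi_0)$. Applying Lemma~\ref{lem:dev}(i) conditionally on $\omega$, we get
\begin{equation}\label{eq:dV}
d\le sV+2\bar\kappa/s\qquad\text{for all }0<s\le1/2.
\end{equation}

\emph{General tolerance.}
Taking $1/s=2+\sqrt{V/(2\bar\kappa)}$ gives $d\le2\sqrt{2V\bar\kappa}+4\bar\kappa$. As $V\le1$ and $\bar\kappa\le1$, we have $d\le7\sqrt{\bar\kappa}$ for every base learner. If $c<\infty$, then by \eqref{eq:addone} both $I$ and $I_-$ are $(c+2)$-minimizers of $F_S$. Apply Lemma~\ref{lem:stable} conditionally on $\omega$, and then Jensen's inequality and \eqref{eq:code}. This yields
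\[
V\le36000\,(c+3)\sqrt{2\bar\kappa}.
\]
Therefore $d\le1200\sqrt{1+c}\,\bar\kappa^{3/4}$, which completes the first claim of \eqref{eq:task}.

\emph{Tolerance zero.}
Write $z=z_j$, draw a fresh $z'\sim\Dcal$, and let $I'$ be the index selected when $z$ is replaced by $z'$. With $F=F_{S_{-j}}$, the optimality of $I_-$, $I'$ and $I$ gives
\begin{align*}
F(I_-)&\le F(I'),\\
F(I')+y_{z'}(I')&\le F(I)+y_{z'}(I),\\
F(I)+y_z(I)&\le F(I_-)+y_z(I_-).
\end{align*}
Define $\eta=y_z(I_-)-y_z(I)$ and $\eta'=y_{z'}(I_-)-y_{z'}(I')$. They have the same distribution. The third inequality and $F(I_-)\le F(I)$ show that $\eta\ge0$. Adding all three inequalities gives
\begin{equation}\label{eq:cycle}
y_{z'}(I_-)-y_{z'}(I)\le\eta+\eta'.
\end{equation}
Let $f=\ell(I_-,\cdot)-\ell(I,\cdot)$. Denote its mean under $\Dcal$ by $\bar f$ and its mean on a sample $T$ by $\hat f_T$. Then
\[
\eta=f(z)-\hat f_{S_{-j}},\qquad\hat f_S=\hat f_{S_{-j}}+\eta/m,\qquad\Delta=\hat f_S-\bar f.
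\]
In particular $f(z_j)-\hat f_S=(1-1/m)\eta$. Average this over $j$ and $\omega$ with $S$ fixed. The terms involving $I$ cancel, leaving $o(S,P)=(1-1/m)\E[\eta\mid S]$. Thus $o(S,P)\in[0,1]$ and $\E\eta\le2\bar o$.

The left side of \eqref{eq:cycle} is $f(z')-\hat f_{S_{-j}}$, so $f(z')-\bar f\le\eta+\eta'+|\Delta|$. A random variable $X\in[-1,1]$ with mean $\mu$ satisfies
\[
\Var X\le(1-\mu)\E(X-\mu)_++(1+\mu)\E(\mu-X)_+=2\E(X-\mu)_+.
\]
Applying this to $f(z')$ given $(S,j,\omega)$, we obtain $V\le8\bar o+2d$. Substitute this into \eqref{eq:dV} with $s=\alpha/(1+2\alpha)$, where $\alpha>0$, and solve for $d$:
\[
d\le8\alpha(\bar o+\bar\kappa)+2\bar\kappa/\alpha+8\bar\kappa.
\]
Minimizing over $\alpha$ gives $d\le8\sqrt{\bar\kappa(\bar o+\bar\kappa)}+8\bar\kappa\le8\sqrt{\bar o\bar\kappa}+16\bar\kappa$. This proves \eqref{eq:task}.

For \eqref{eq:osize}, Lemma~\ref{lem:dev}(ii) and \eqref{eq:code} give $\bar o=\E w_S(I_-)\le2\sqrt{2\bar\kappa}\le3\sqrt{\bar\kappa}$. The other estimate follows from \eqref{eq:task} and $8\sqrt{\bar o\bar\kappa}\le\bar o/2+32\bar\kappa$.

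\paragraph{Second step}
The right sides of \eqref{eq:task} and \eqref{eq:osize} are concave. By Jensen's inequality, these statements remain true when the bars also include the averages over $P\sim\Qcal$ and $(\Dcal,m)\sim\tau$. We now use the bars in this sense. If $\bar e$ is the corresponding average of $\erhat(Q(S,P),S)$, then $\er(\Qcal,\tau)=\bar e+\bar g$.

The samples $S_1,\dots,S_n$ are i.i.d. We apply Theorem~\ref{thm:kl} to them three times, with $f=P$, $\pi=\Pcal$ and confidence parameter $\delta/3$.

For part (a), use the functions $\erhat(Q(S,P),S)$, $o(S,P)$ and $\kappa(S,P)$. With probability at least $1-\delta$, for all $\Qcal$,
\[
\kl(\erhat\|\bar e)\le\xi,\qquad\kl(\hat o\|\bar o)\le\xi,\qquad\kl(\hat\kappa\|\bar\kappa)\le\xi.
\]
On this event \eqref{eq:task} gives $|\er(\Qcal,\tau)-\bar e-\bar o|\le R$. The upper bound in \eqref{eq:a} follows from the definition of $U$, and the lower bound from Pinsker's inequality.

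For part (b), use $(1+o)/2\in[0,1]$ in place of $o$. Then $|\bar e-\erhat|\le\sqrt{\xi/2}$, $|\bar o-\hat o|\le2\sqrt{\xi/2}$ and $\bar\kappa\le U(\hat\kappa)$. Together with \eqref{eq:task}, these give \eqref{eq:b}. \qed

\subsection{Proof of the Lower Bound}\label{sec:lower}

We build a task with two empirically good predictors whose true errors remain uncertain after seeing the sample. The tolerance leaves the learner some freedom in mixing them. The learner uses this freedom according to a bit that can be read only from all $m$ samples. The bit is informative in $\tau_1$ and uninformative in $\tau_0$.

\paragraph{The predictors}
Let $\gamma=\frac1{12}\sqrt{K/m}$. For $C_0$ large enough, $m\gamma^2\ge1$, and hence $\gamma\ge1/m$. Put
\[
y_0=\lceil m(\tfrac12+2\gamma)\rceil\le m(\tfrac12+3\gamma).
\]
For $s\in\{0,1\}$ let $b_s$ be the probability mass function of $\mathrm{Bin}(m,\frac12+s\gamma)$, and let $r_s=\sum_{y\ge y_0}b_s(y)$. The standard lower bound on a binomial probability, together with $\kl(x\|\frac12)\le4(x-\frac12)^2$, gives the first inequality below. Hoeffding's inequality gives the upper bound on $r_1$:
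\[
\frac{e^{-K/4}}{m+1}\le r_0\le r_1\le e^{-2m\gamma^2}\le\frac12.
\]
Let $r$ be the harmonic mean of $r_0$ and $r_1$, and let $N=\lceil1/r\rceil\le2(m+1)e^{K/4}$.

There are $2N$ coordinates, in two groups of $N$. A task independently gives each coordinate $a$ a type $s_a\in\{0,1\}$, with $\Prob(s_a=s)=r/(2r_s)$. An example contains a vector $x\in\{0,1\}^{2N}$ whose coordinates are independent, with means $p_a=\frac12+s_a\gamma$. Let $Y_a$ be the number of ones in coordinate $a$ of the sample. By construction $\Prob(Y_a\ge y_0)=r$.

For $y_0\le y\le m$ and either type,
\[
\frac{b_s(y+1)}{b_s(y)}\le\frac{1-4\gamma}{1+4\gamma}\cdot\frac{1+2\gamma}{1-2\gamma}\le e^{-4\gamma}.
\]
So for either type, given $Y_a\ge y_0$, the window $W=[y_0,y_0+1/\gamma]$ has probability at least $1-e^{-4}\ge1/2$.

The posterior odds of type $1$, given $Y_a=y$, are $(b_1(y)/r_1)/(b_0(y)/r_0)$. They grow by a factor $\frac{1+2\gamma}{1-2\gamma}\le e^{5\gamma}$ when $y$ increases by one, and so vary by a factor of at most $e^5$ on $W$. Both $b_1/r_1$ and $b_0/r_0$ have total mass in $[\frac12,1]$ on $W$. Hence
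\begin{equation}\label{eq:odds}
\text{if }Y_a\in W,\text{ the posterior odds of type $1$ lie in }[e^{-5}/2,\ 2e^5].
\end{equation}

\paragraph{The hidden bit}
Attach to each $x$ an independent uniform tag in $\{1,\dots,m^2\}$, and call the result a \emph{point}. For a set $A$ of $m$ distinct points, let $a(A)$ and $b(A)$ be the coordinates with the largest counts in the first and second groups, with ties broken by index. Let $q_A$ be the posterior probability that $s_{a(A)}=1$, given that the sampled points form $A$.

A task also fixes a bit $\beta_A$ for every such set $A$.
\begin{itemize}
\item In $\tau_1$, $\beta_A=s_{a(A)}$.
\item In $\tau_0$, $\beta_A\sim\mathrm{Bernoulli}(q_A)$, independently of the types.
\end{itemize}
We hide these bits by standard parity secret sharing. Independently for each $A$, the task draws bits $(\zeta_{A,\alpha})_{\alpha\in A}$ uniformly, subject to their sum modulo $2$ being $\beta_A$. An example from the task is a random point $\alpha$ together with all its shares $(\zeta_{A,\alpha})_{A\ni\alpha}$. This defines a distribution $\Dcal$ on a finite set.

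Condition on the $m$ sampled points. If some element of a set $A$ was not sampled, the visible shares for $A$ are uniform and independent of everything else observed. At most one set $A$ is sampled completely. Its shares are uniform subject to having parity $\beta_A$, and the conditional law of $\beta_A$ is $\mathrm{Bernoulli}(q_A)$ in both environments. This proves (ii).

Call a sample \emph{good} if its points are distinct and each group has exactly one coordinate with count at least $y_0$, this count lying in $W$. The tags are distinct with probability at least $1/2$. Independently, each group meets its condition with probability at least
\[
\tfrac12Nr(1-r)^{N-1}\ge\tfrac12(1-r)^{1/r}\ge\tfrac18.
\]
So a sample is good with probability at least $1/128$.

\paragraph{The base learner}
A hypothesis is a triple $(a,b,\theta)$, consisting of one coordinate from each group and $\theta\in[-1,1]$. Let $P$ be uniform, and set
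\[
\ell\big((a,b,\theta),z\big)=1-\frac{1+\theta}2x_a-\frac{1-\theta}2x_b,\qquad\Psi(a,b,\theta)=\theta^2/\gamma.
\]
On a good sample with point set $A$, the objective $J_S$ is minimized at $a=a(A)$, $b=b(A)$ and $\theta^*=\gamma(Y_a-Y_b)/4\in[-\frac14,\frac14]$. Moving from $\theta^*$ to $\theta$ increases it by $(\theta-\theta^*)^2/\gamma$.

Let $\nu=\frac12\min\{1,\sqrt{c\gamma}\}$, which is at least $1/(3m)$. On a good sample the learner selects these $a$ and $b$ and recovers $\beta_A$ from the shares. It draws $\theta$ uniformly from $[\theta^*,\theta^*+\nu]$ if $\beta_A=1$, and from $[\theta^*-\nu,\theta^*]$ otherwise. Its excess objective is at most $\nu^2/\gamma\le c$.

On any other sample $T$ of size $m$ or $m-1$, the learner finds a minimizer of $J_T$. It keeps that $a$ and $b$, and draws $\theta$ uniformly from a subinterval of $[-1,1]$ of length $1/(3m)$ containing the minimizing value. Since $|\partial_\theta J_T|\le m/2+2/\gamma\le3m$, the excess is at most $1\le c$.

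The learner thus satisfies (M) with tolerance $c$. For $C_0$ large enough, it also satisfies (i), because
\[
\KL{Q(T,P)}{P}\le2\log N+\log(6m)\le K/2+2\log(2m+2)+\log(6m)\le K.
\]

\paragraph{The transfer errors}
The true error of $(a,b,\theta)$ is $1-\frac12(p_a+p_b)-\frac\gamma2\theta(s_a-s_b)$. The joint law of the types and the points is the same in both environments. The learner uses the shares only on good samples, where the mean of $\theta$ is $\theta^*+\nu(\beta_A-\frac12)$. Given the points, $s_{a(A)}$ and $s_{b(A)}$ are independent. It follows that
\begin{align*}
\er(P,\tau_0)-\er(P,\tau_1)
&=\frac{\gamma\nu}2\,\E\big[\mathbf 1_{\mathrm{good}}\,\mathrm{Cov}\big(s_{a(A)},\,s_{a(A)}-s_{b(A)}\mid A\big)\big]\\
&=\frac{\gamma\nu}2\,\E\big[\mathbf 1_{\mathrm{good}}\,q_A(1-q_A)\big].
\end{align*}
By \eqref{eq:odds} and $\Prob(\mathrm{good})\ge1/128$, the last expectation is at least a positive universal constant. Since $\gamma\nu=\frac12\min\{\gamma,\sqrt c\,\gamma^{3/2}\}$, this proves (iii). \qed

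\subsection{Technical Lemmas}\label{sec:lemmas}

The first lemma is a form of the Poisson functional representation \citep{li}, and the second consists of standard weighted union bounds. We prove them for completeness.

\begin{Lemma}\label{lem:poisson}
Let $\omega=(h_i,t_i)$ be as in Section~\ref{sec:proof}, let $q=dQ/dP$, and let $I=\argmin_it_i/q(h_i)$. Then $h_I\sim Q$ and $\E\log I\le\KL{Q}{P}+\log2$.
\end{Lemma}

\begin{proof}
The points $(h_i,t_i/q(h_i))$ with $q(h_i)>0$ form a Poisson process of intensity $Q\otimes dt$. Its earliest point $(h,s)$ therefore has $h\sim Q$ and an independent $s\sim\mathrm{Exp}(1)$. Given $(h,s)$, the other points of $\omega$ form a Poisson process of intensity $P\otimes dt$ on $\{(h',t):t>s\,q(h')\}$. The number $I-1$ counts those with $t<s\,q(h)$, so $\E[I\mid h]\le1+q(h)$. By Jensen's inequality, used twice,
\[
\E\log I\le\E_Q\log(1+q)=\KL{Q}{P}+\E_Q\log(1+1/q)\le\KL{Q}{P}+\log2.\qedhere
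\]
\end{proof}

\begin{Lemma}\label{lem:dev}
Fix a sequence of hypotheses, and let $S\sim\Dcal^m$.
\begin{itemize}
\item[(i)] For each $s\in(0,\frac12]$ there is $Z\ge0$ with $\E Z\le\log2$ such that, for all pairs $\pi=(i,i')$,
\[
|w_S(i)-w_S(i')|\le s\,\sigma^2(\pi)+\frac{k(\pi)+Z}{sm}.
\]
\item[(ii)] There is $Z'\ge0$ with $\E Z'\le1$ such that, for all pairs $\pi=(i,i')$,
\[
\max\{w_S(i),w_S(i')\}\le\sqrt{k(\pi)/m}+\sqrt{Z'/m}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Both claims are trivial for pairs with $k(\pi)=m$, so suppose $k(\pi)=k_i+k_{i'}$.

(i) The variable $m(w_S(i)-w_S(i'))$ is a sum of $m$ independent centered terms, each bounded by $2$ and of variance $\sigma^2(\pi)$. Since $e^x\le1+x+x^2$ for $x\le1$, the sum over ordered pairs
\[
M=\sum_{i,i'}\exp\Big(sm\big(w_S(i)-w_S(i')\big)-s^2m\,\sigma^2(i,i')-k_i-k_{i'}\Big)
\]
has expectation at most $1$. Take $Z=\log(1+M)$.

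(ii) Take $Z'=\sup_i\big(m\,w_S(i)_+^2-k_i\big)_+$. Hoeffding's inequality and a union bound give $\Prob(Z'>x)\le\sum_ie^{-k_i-x}\le e^{-x}$.
\end{proof}

\begin{Lemma}[Stability of approximate minimizers]\label{lem:stable}
Fix a sequence of hypotheses and real penalties $\psi_i$ that are bounded below. Let $S\sim\Dcal^m$ and $F_S(i)=m\,\erhat(i,S)+\psi_i$. Let $\pi_0$ be a random pair whose two members are almost surely $c$-minimizers of $F_S$. Then
\[
\E\sigma^2(\pi_0)\le36000\,(1+c)\sqrt{\E k(\pi_0)/m}.
\]
\end{Lemma}

The proof uses a potential that is strictly concave in the difference between the objective values of a pair. Resampling one example lowers the potential, at second order, by an amount proportional to the variance of that pair. Its expectation cannot change, so this decrease must be offset by the first-order drift, which is a generalization gap.

\begin{proof}
Put $a=1+c$, $K=\E k(\pi_0)$ and $\gamma=\sqrt{K/m}\in[m^{-1/2},1]$. For each pair $\pi$ define
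\[
u(\pi)=\sqrt{\frac{\sigma^2(\pi)}{600\,a\gamma}},\qquad
v(\pi)=\sqrt{1+\frac{k(\pi)}K},\qquad
\rho(\pi)=\begin{cases}u(\pi),&u(\pi)\ge v(\pi),\\1/v(\pi),&u(\pi)<v(\pi).\end{cases}
\]
A subscript $0$ denotes evaluation at $\pi_0$. Then $\E v_0^2=2$, and we must show that $\E u_0^2\le60$.

\emph{The potential.}
Let $\chi(t)=4a\log\cosh(t/(16a))$ and $\Lambda(x,y)=\frac{x+y}2-\chi(x-y)$. From $1\le\cosh t\le e^{|t|}$ we get
\begin{equation}\label{eq:Lambda}
\min\{x,y\}+\frac{|x-y|}4\le\Lambda(x,y)\le\frac{x+y}2,
\qquad\chi''(t)\ge\frac{e^{-|t|/(8a)}}{64a}.
\end{equation}
Also $|\chi'|\le1/4$, so the two partial derivatives of $\Lambda$ are positive and sum to one. Define
\[
\Phi(S)=\inf_{\pi=(i,i')}\Big\{\Lambda\big(F_S(i),F_S(i')\big)-a\log\rho(\pi)\Big\}.
\]
This is a bounded function of $S$, because $\log\rho$ is bounded and $\psi$ is bounded below.

Let $\pi=(i,i')$ be the first pair, in a fixed enumeration, that comes within $\gamma$ of the infimum. Write $u,v,\rho$ for its values, and let $t=F_S(i)-F_S(i')$. Comparing $\pi$ with $\pi_0$ by means of \eqref{eq:Lambda}, we find
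\[
\inf F_S+|t|/4-a\log\rho\ \le\ \Phi(S)+\gamma\ \le\ \inf F_S+a-a\log\rho_0.
\]
Consequently
\begin{equation}\label{eq:select}
|t|\le4a\big(1+\log(\rho/\rho_0)\big)\qquad\text{and}\qquad\rho\ge\rho_0/e.
\end{equation}

\emph{Resampling one example.}
Obtain $S'$ from $S$ by replacing a uniformly chosen example with a fresh draw from $\Dcal$, both choices being independent of $(S,\pi_0)$. Put $X=F_{S'}(i)-F_S(i)$ and $X'=F_{S'}(i')-F_S(i')$. Conditionally on $(S,\pi_0)$, their means are $w_S(i)$ and $w_S(i')$. The conditional second moment of $X-X'$ is at least $\sigma^2(\pi)$, since the new example is independent of the removed one. Moreover $|X-X'|\le2$.

By \eqref{eq:Lambda}, \eqref{eq:select} and $a\ge1$, on the interval $[t-2,t+2]$ we have
\[
\frac{\chi''}2\ge\frac{e^{-3/4}}{128a}\sqrt{\rho_0/\rho}\ge\frac{\sqrt{\rho_0/\rho}}{300a}.
\]
Use $\pi$ as a candidate in the infimum defining $\Phi(S')$, and apply Taylor's theorem. With $\theta=\frac12-\chi'(t)\in[0,1]$,
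\[
\Phi(S')\le\Phi(S)+\gamma+\theta X+(1-\theta)X'-\frac{(X-X')^2}{300a}\sqrt{\rho_0/\rho}.
\]
Now take expectations. Since $S'$ and $S$ have the same law, the potentials cancel. By Lemma~\ref{lem:dev}(ii), the linear term has expectation at most $\gamma\E v+\gamma$. Dividing by $\gamma$ gives
\begin{equation}\label{eq:G}
\E G\le2,\qquad\text{where}\quad G=2u^2\sqrt{\rho_0/\rho}-v.
\end{equation}

\emph{Returning to $\pi_0$.}
We claim that $G\ge u_0^2/5-5v_0^2$. Recall that $v,v_0\ge1$ and $\rho_0\ge1/v_0$. There are three cases.
\begin{itemize}
\item Suppose $u<v$, so that $\rho=1/v\le1$. By \eqref{eq:select}, $v\le e/\rho_0\le ev_0$ and $\rho_0\le e$. The latter gives $u_0\le\max\{v_0,\rho_0\}\le ev_0$. Hence
\[
G\ge-ev_0\ge u_0^2/5-(e+e^2/5)v_0^2\ge u_0^2/5-5v_0^2.
\]
\item Suppose $u\ge v$ and $u_0\ge v_0$. Then $u,u_0\ge1$, and $u\ge u_0/e$ by \eqref{eq:select}. Hence
\[
G=2u^{3/2}u_0^{1/2}-u\ge u^{3/2}u_0^{1/2}\ge e^{-3/2}u_0^2\ge u_0^2/5.
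\]
\item Suppose $u\ge v$ and $u_0<v_0$. Then $G=2u^{3/2}v_0^{-1/2}-u$. This is nonnegative if $u\ge v_0$, and is at least $-v_0$ otherwise. Hence $G\ge-v_0\ge u_0^2/5-5v_0^2$.
\end{itemize}
The claim and \eqref{eq:G} give $\E u_0^2\le5(2+5\,\E v_0^2)=60$.
\end{proof}

\end{document}
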